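\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{tcolorbox}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mx}[1]{\|#1\|_{\max}}

\title{\Large Nonlinear Gradient Aggregation Reopens the Gap:\\
Tight Sample Complexity of Stochastic Multi-Gradient Descent\\ on Convex Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

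\begin{document}
\maketitle

\begin{abstract}
On smooth nonconvex problems, stochastic multi-gradient descent (SMG) has the same sample-complexity exponent as single-objective stochastic gradient descent (SGD) \citep{chen2026}. This note shows that the agreement ends on convex problems, and that the cause is nonlinearity itself. Take any continuous homogeneous rule that forms a nonnegative combination of $M$ gradients. Apply it to mini-batch or momentum averages, with effective stepsizes $O(1/L)$. Either the rule is a fixed linear scalarization, and $O(\eps^{-2})$ samples give Pareto gap $\eps$, or it needs $\Omega(\eps^{-3})$ samples under every schedule. The lower bound covers MGDA, PCGrad and CAGrad.

\begin{tcolorbox}[colback=green!3!white,colframe=green!45!black,boxrule=0.6pt]
The convex hull of the graph of a homogeneous rule is a linear subspace. Unless the rule is linear, some gradient distribution therefore makes its mean step an ascent direction for every objective. When the informative samples are rare, this effect survives averaging over order $\eps^{-2}$ samples.
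\end{tcolorbox}

For SMG we determine the complexity up to absolute constants. It is $\Theta(ML\sigma^2D^4/\eps^3)$, where $L$ is the smoothness constant, $\sigma^2$ is the variance, and $D$ is the radius of a ball around the initial point that covers the Pareto front. Thus the optimization and statistical costs, which add for SGD, multiply for SMG. No other conflict-avoidant use of the same averages does better. The variance-reduced method MoCo+ with exact MGDA updates escapes the barrier and attains the optimal order $\eps^{-2}$.
\end{abstract}

\noindent{\bf Mathematics Subject Classification (2020):} 90C29, 90C15, 90C25, 90C60.

\noindent{\bf Keywords:} multi-objective optimization, stochastic convex optimization, multi-gradient descent algorithm (MGDA), gradient aggregation, scalarization, lower bounds.

\section{Introduction}

A gradient method for multi-objective optimization has to turn $M$ gradients into one step. Linear scalarization uses fixed weights. The multi-gradient descent algorithm (MGDA) chooses the weights from the gradients, so that no objective increases to first order \citep{fliege2000,desideri2012}. PCGrad \citep{yu2020} and CAGrad \citep{liu2021} are other widely used nonlinear rules. On stochastic gradients these rules are biased \citep{zhou2022}, and in several empirical studies they do not outperform scalarization \citep{kurin2022,xin2022}. Two standard remedies for the bias are large batches, as in SMG \citep{liu2024}, and momentum on each gradient, as in MoCo \citep{fernando2023}.

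How many samples do these remedies cost? For nonconvex objectives, \citet{chen2026} proves that SMG, MoCo and MoCo+ with exact MGDA updates match the corresponding single-objective rates up to logarithms. That setting, however, cannot detect the cost of a large batch. Every method already pays for order $\eps^{-2}$ steps times order $\eps^{-2}$ samples under a bounded-variance oracle \citep{arjevani2023}. On smooth convex problems, SGD pays only the \emph{sum} of an optimization cost and a statistical cost. We show that SMG pays their \emph{product}:
\[
 \text{SGD:}\quad O\Big(\frac{LD^2}{\eps}+\frac{\sigma^2D^2}{\eps^2}\Big),
 \qquad\qquad
 \text{SMG:}\quad \Theta\Big(\frac{LD^2}{\eps}\cdot\frac{M\sigma^2D^2}{\eps^2}\Big).
\]
The main result, Theorem~\ref{thm:universal}, says that a better aggregation rule cannot repair this. Every nonlinear homogeneous rule needs $\Omega(\eps^{-3})$ samples, with or without momentum. Theorems~\ref{thm:upper} and~\ref{thm:sharp} give the matching bounds for SMG, and Theorem~\ref{thm:mocop} shows that changing the gradient estimator does repair it.

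Section~\ref{sec:setting} gives the setting and the auxiliary lemmas. Section~\ref{sec:main} proves the complexity bounds, Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} concludes. The appendices contain a comparison table, the analysis of MoCo+, and a noise construction.

\section{Problem setting and notation}
\label{sec:setting}

Let $S$ be a finite dataset and $M\ge2$. Each datum $z$ has losses $f_{z,m}:\R^p\to\R$, $m\in[M]$. Their averages over $S$ are $f_m$, and $F=(f_1,\dots,f_M)$. Mini-batches $Z$ are drawn uniformly with replacement, and $F_Z$ is the corresponding average. Gradient matrices $Q=[q_1,\dots,q_M]\in\R^{p\times M}$ have one column per objective. We write $\mx{Q}:=\max_m\|q_m\|$, $\Delta^M$ for the probability simplex, and $\one$ for the all-ones vector.

\begin{definition}[Pareto gap and Pareto-stationarity measure]
The Pareto gap and the squared Pareto-stationarity (PS) measure are
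\[
 u(x):=\sup_{y\in\R^p}\min_{m\in[M]}\big(f_m(x)-f_m(y)\big),
 \qquad
 R(x):=\min_{\lambda\in\Delta^M}\|\nabla F(x)\lambda\|^2 .
\]
\end{definition}

The gap is the standard merit function for convex problems \citep{tanabe2023}. It is nonnegative and vanishes exactly at weakly Pareto-optimal points. If all objectives equal $f$, then $u=f-\inf f$.

\begin{assumption}[Smoothness and convexity]\label{as:smooth}
Every $f_{z,m}$ is $L$-smooth, and every $f_m$ is convex.
\end{assumption}

\begin{assumption}[Variance]\label{as:var}
For all $x$ and $m$, $\E_z\|\nabla f_{z,m}(x)-\nabla f_m(x)\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[Radius]\label{as:radius}
For every $x$ there is $y$ with $\|y-x_0\|\le D$ and $F(y)\le F(x)$ componentwise.
\end{assumption}

Assumption~\ref{as:radius} holds if the objectives have bounded sublevel sets and the Pareto set lies within distance $D$ of $x_0$. It implies that the supremum defining $u$ is attained in that ball. A \emph{problem} means a dataset, losses and an initial point satisfying Assumptions~\ref{as:smooth}--\ref{as:radius}.

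\subsection{Stochastic gradient aggregation}

\begin{definition}[Aggregator]\label{def:agg}
An aggregator is a map $\cA:\R^{p\times M}\to\R^p$ such that
\begin{enumerate}
\item[(a)] $\cA(Q)$ is a nonnegative combination of the columns of $Q$, and $\|\cA(Q)\|\le\mx{Q}$;
\item[(b)] $\cA(cQ)=c\cA(Q)$ for every $c\in\R$;
\item[(c)] the continuity points of $\cA$ are dense.
\end{enumerate}
It is \emph{nonlinear} if no linear map agrees with it at all of its continuity points.
\end{definition}

The constant one in (a) is a normalization, since any other constant can be moved into the stepsize. The MGDA aggregator returns the minimum-norm point of the convex hull of the columns. Its negative is the MGDA direction $d_Q$.

The familiar rules are nonlinear already for $p=1$, where they are continuous whenever no entry of $Q$ vanishes. MGDA and PCGrad return zero when the entries have mixed signs, and a nonzero value when the signs agree. CAGrad with parameter $c\in(0,1)$ returns $1-c$ times the mean in the first case and $1+c$ times the mean in the second.

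\begin{algorithm}[h]
\small
\caption{Stochastic descent with aggregator $\cA$}
\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0$, horizon $T$, stepsizes $\alpha_t\ge0$, batch sizes $B_t\ge1$, coefficients $\beta_t\in(0,1]$ with $\beta_0=\beta_T=1$.
\For{$t=0,\dots,T-1$}
\State Draw a fresh batch $Z_t$ of size $B_t$.
\State Set $Y_t=(1-\beta_t)Y_{t-1}+\beta_t\nabla F_{Z_t}(x_t)$, where $Y_{-1}=0$.
\State Set $x_{t+1}=x_t-\alpha_t\cA(Y_t)$.
\EndFor
\State \textbf{Output:} $\hat x=\sum_{t=0}^T\omega_tx_t$, for a possibly random probability vector $\omega$ independent of the batches.
\end{algorithmic}
\end{algorithm}

With the MGDA aggregator, Algorithm~\ref{alg} is MoCo with exact MGDA updates, and the case $\beta_t\equiv1$ is SMG. The output may be the last iterate, an average, or a random iterate. The number of samples is $N:=\sum_{t<T}B_t$. A schedule is \emph{$\rho$-admissible} if it is deterministic and its effective stepsizes satisfy
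\begin{equation}\label{eq:adm}
 \alpha_t/\beta_{t+1}\le\rho/L\qquad(0\le t<T).
\end{equation}
The SMG and MoCo theorems of \citet{chen2026} assume \eqref{eq:adm} with $\rho=1/2$ and $\rho=1/\sqrt{24M}$, respectively. With a constant stepsize above $2/L$, SMG diverges on $f_m(x)=Lx^2/2$. Our lower bounds hold for every $\rho>0$.

Number the samples $z_1,\dots,z_N$. If $z_i$ is drawn at iteration $k$, its weight in $Y_t$ is
\[
 w_{t,i}:=\frac{\beta_k}{B_k}\prod_{j=k+1}^{t}(1-\beta_j)\quad(t\ge k),
 \qquad w_{t,i}:=0\quad(t<k).
\]
These weights are deterministic, and $\sum_iw_{t,i}=1$ for $t<T$.

\subsection{Auxiliary lemmas}

The first lemma restates two estimates of \citet[Appendix~B]{chen2026} in the norm $\mx{\cdot}$.

\begin{lemma}[Descent and stationarity]\label{lem:descent}
Let $d=d_Y$, $e=\mx{Y-\nabla F(x)}$ and $0<\alpha\le1/(2L)$. For every $m$,
\[
 f_m(x+\alpha d)\le f_m(x)-\frac\alpha4\|d\|^2+\frac\alpha2e^2,
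 \qquad R(x)\le2\|d\|^2+2e^2 .
\]
\end{lemma}

\begin{proof}
Optimality of the minimum-norm point gives $\ip{y_m}{d}\le-\|d\|^2$ for each column $y_m$. Hence $\ip{\nabla f_m(x)}{d}\le-\|d\|^2/2+e^2/2$, and smoothness gives the first bound. If $d=-Y\lambda$ with $\lambda\in\Delta^M$, then $\|\nabla F(x)\lambda\|\le\|d\|+e$, which gives the second.
\end{proof}

The next lemma limits how much stepsize a schedule can spend on samples of small weight. It is the only place where \eqref{eq:adm} enters the proof of the main theorem.

\begin{lemma}[Weight budget]\label{lem:budget}
For a $\rho$-admissible schedule and a nonincreasing $\psi:[0,\infty)\to[0,\infty)$,
\[
 \sum_{t<T}\alpha_t\sum_{i=1}^Nw_{t,i}\,\psi(w_{t,i})\le\frac{\rho N}{L}\int_0^\infty\psi(w)\,dw .
\]
\end{lemma}

\begin{proof}
Let $z_i$ be drawn at iteration $k$. For $t\ge k$ we have $\beta_{t+1}w_{t,i}=w_{t,i}-w_{t+1,i}$, so
\[
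 \alpha_tw_{t,i}\psi(w_{t,i})\le\frac\rho L(w_{t,i}-w_{t+1,i})\psi(w_{t,i})
 \le\frac\rho L\int_{w_{t+1,i}}^{w_{t,i}}\psi(w)\,dw .
\]
For fixed $i$ these intervals have disjoint interiors. Sum over $t$ and then over $i$.
\end{proof}

The third lemma converts nonlinearity into a distribution whose mean gradients all equal $v$, but whose mean aggregate has negative inner product with $v$.

\begin{lemma}[Reversal]\label{lem:reversal}
Let $\cA$ be a nonlinear aggregator. There are a unit vector $v$, matrices $J_1,\dots,J_n$ and a constant $C_0\ge3$ such that, with $\phi_j:=\ip{v}{\cA(J_j)}$,
\begin{equation}\label{eq:reversal}
 \frac1n\sum_{j=1}^nJ_j=v\one^\top,\qquad \frac1n\sum_{j=1}^n\phi_j=-3 .
\end{equation}
Moreover, for all $j$, all $a,\theta\ge0$ and all $E\in\R^{p\times M}$,
\begin{align}
 \ip{v}{\cA(aJ_j+E)}&\le a(\phi_j+1)+C_0\mx{E},\label{eq:one}\\
 \ip{v}{\cA(E-\theta v\one^\top)}&\le2\mx{E}.\label{eq:many}
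\end{align}
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the linear span of the pairs $(J,\cA(J))$, where $J$ ranges over the continuity points. These points are dense, so $\mathcal K$ projects onto all of $\R^{p\times M}$. If the projection were injective, $\mathcal K$ would be the graph of a linear map, contrary to nonlinearity. Hence $(0,v)\in\mathcal K$ for some unit vector $v$.

Choose $(v\one^\top,q)\in\mathcal K$. After adding a multiple of $(0,v)$, we may assume $\ip{v}{q}=-3$. Write this pair as $\sum_{j=1}^nc_j(J_j',\cA(J_j'))$ with $c_j\ne0$ and continuity points $J_j'$. By homogeneity, the matrices $J_j:=nc_jJ_j'$ are continuity points and satisfy \eqref{eq:reversal}.

Put $\Gamma:=\max_j\mx{J_j}$, so that $|\phi_j|\le\Gamma$. Choose $\delta>0$ such that $\|\cA(J_j+E)-\cA(J_j)\|\le1$ for all $j$ whenever $\mx{E}\le\delta$. If $\mx{E}\le\delta a$, then \eqref{eq:one} follows by homogeneity. Otherwise its left side is at most
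\[
 a\Gamma+\mx{E}\le a\phi_j+(2\Gamma/\delta+1)\mx{E}.
\]
So $C_0:=\max\{3,2\Gamma/\delta+1\}$ works.

If $\mx{E}\le\theta$, every column of $E-\theta v\one^\top$ has nonpositive inner product with $v$. The same then holds for the aggregate, by Definition~\ref{def:agg}(a). If $\mx{E}>\theta$, the aggregate has norm at most $\mx{E}+\theta\le2\mx{E}$. This proves \eqref{eq:many}.
\end{proof}

\section{Sample complexity on convex objectives}
\label{sec:main}

\subsection{A lower bound for every nonlinear aggregator}

\begin{theorem}[Cost of nonlinear aggregation]\label{thm:universal}
For every nonlinear aggregator $\cA$ there is $c=c(\cA)>0$ with the following property. For all $L,\sigma,D>0$ and $0<g\le c\min\{\sigma,LD\}$, there is a problem with convex sample losses on which every $\rho$-admissible run of Algorithm~\ref{alg} with
\begin{equation}\label{eq:Nsmall}
 N\le\frac{c\,LD\sigma^2}{\rho\,g^3}
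\end{equation}
satisfies
\[
 \Pr\big(u(\hat x)\ge gD/4\ \text{ and }\ R(\hat x)=g^2\big)\ge c .
\]
In particular, for all sufficiently small $\eps$, guaranteeing $\E\,u(\hat x)\le\eps$ requires $N=\Omega\big(L\sigma^2D^4/(\rho\eps^3)\big)$, with a constant depending only on $\cA$.
\end{theorem}

The problem does not depend on the schedule. Its $M$ objectives are identical, so every conflict that the method sees is produced by sampling.

\begin{proof}
Take $v,J_j,\phi_j,C_0$ from Lemma~\ref{lem:reversal}. Set
\[
 \Gamma:=\max_j\mx{J_j},\qquad C_1:=C_0\Gamma,\qquad K:=4C_1 .
\]

\emph{Step 1: the problem.} Fix a rational $\nu\in[\Gamma^2g^2/\sigma^2,\,2\Gamma^2g^2/\sigma^2]$. For small $c$ we have $\nu\le1$ and $g\le LD/2$. Let $h$ be the Huber function
\[
 h(s):=Ls^2/2\quad(|s|\le g/L),\qquad h(s):=g|s|-g^2/(2L)\quad(|s|>g/L).
\]
A datum is $z=(\eta,j)$, where $\eta$ is Bernoulli$(\nu)$ and $j$ is independent and uniform on $[n]$. All probabilities are rational, so this is uniform sampling from a finite dataset. Call $z$ a \emph{spike} if $\eta=1$. With $J_{j,m}$ the $m$-th column of $J_j$, define
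\[
 f_{z,m}(x):=h(\ip{v}{x})+\Big\langle\frac g\nu\,\eta J_{j,m}-gv,\ x\Big\rangle,
 \qquad x_0:=Dv .
\]
These losses are convex and $L$-smooth. By \eqref{eq:reversal}, $f_m(x)=h(\ip{v}{x})$ for all $m$. The variance is at most $\Gamma^2g^2/\nu\le\sigma^2$, and Assumption~\ref{as:radius} holds with $y=0$.

If $\ip{v}{x}\ge D/2$, then $R(x)=g^2$ and $u(x)\ge gD/2-g^2/(2L)\ge gD/4$. It therefore suffices to show that $\ip{v}{\hat x}\ge D/2$ with probability at least $c$.

\emph{Step 2: one update.} Write $z_i=(\eta_i,j_i)$ and $a_{t,i}:=(g/\nu)\eta_iw_{t,i}$. Since $|h'|\le g$, on every trajectory
\[
 Y_t=\sum_ia_{t,i}J_{j_i}-\theta_tv\one^\top\qquad\text{for some }\theta_t\in[0,2g].
\]
Let $H_t:=\{i:w_{t,i}>K\nu\}$ be the set of heavy samples. It is deterministic, and $|H_t|\le1/(K\nu)$. For $i\in H_t$, let $\chi_{t,i}$ indicate that $H_t\setminus\{i\}$ contains a spike. Then $\E\chi_{t,i}\le1/K$. Put
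\[
 b_t:=\sum_{i\in H_t}a_{t,i}\chi_{t,i},\qquad \ell_t:=\sum_{i\notin H_t}a_{t,i}.
\]
We claim that
\begin{equation}\label{eq:step}
 \ip{v}{\cA(Y_t)}\le\sum_{i\in H_t}a_{t,i}(\phi_{j_i}+2)+C_1(b_t+\ell_t).
\end{equation}
Suppose that $H_t$ contains exactly one spike $i$. Apply \eqref{eq:one} with $a=a_{t,i}$ and $\mx{E}\le\Gamma\ell_t+2g$. Since $a_{t,i}>Kg\ge2C_0g$, this gives \eqref{eq:step}.

In all other cases $b_t=\sum_{i\in H_t}a_{t,i}$. By \eqref{eq:many}, the left side of \eqref{eq:step} is at most $2\Gamma(b_t+\ell_t)$. The right side is at least $-\Gamma b_t+3\Gamma(b_t+\ell_t)$, so the claim holds again.

\emph{Step 3: summing the updates.} Condition on $\omega$, and put $\bar\alpha_t:=\alpha_t\sum_{k>t}\omega_k\in[0,\alpha_t]$. Then $\hat x=x_0-\sum_t\bar\alpha_t\cA(Y_t)$. Define
\[
 c_i:=\frac g\nu\sum_{t:\,i\in H_t}\bar\alpha_tw_{t,i},
 \qquad
 I_i:=\frac g\nu\sum_{t:\,i\in H_t}\bar\alpha_tw_{t,i}\chi_{t,i},
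\]
and
\[
 X_0:=\sum_i\eta_ic_i(\phi_{j_i}+3),\quad
 X_1:=\sum_i\eta_ic_i,\quad
 X_2:=\sum_i\eta_iI_i,\quad
 X_3:=\sum_t\alpha_t\ell_t .
\]
Summing \eqref{eq:step} with weights $\bar\alpha_t$ gives
\begin{equation}\label{eq:total}
 D-\ip{v}{\hat x}\le X_0+(C_1X_2-X_1)+C_1X_3 .
\end{equation}
The numbers $c_i$ are deterministic, and $X_1,X_2,X_3$ depend only on $(\eta_i)$.

\emph{Step 4: collisions of spikes.} We use the inequality of \citet{harris1960}: a nondecreasing and a nonincreasing function of independent Bernoulli variables have nonpositive covariance. The variable $I_i$ is a nondecreasing function of $(\eta_k)_{k\ne i}$, and $\E I_i\le c_i/K$. Also $0\le X_2\le X_1$. With the convention $0/0=0$,
\[
 \E\frac{X_2}{X_1}
 =\sum_{i:\,c_i>0}\nu\,\E\frac{I_i}{c_i+\sum_{k\ne i}\eta_kc_k}
 \le\frac1K\sum_{i:\,c_i>0}\nu\,\E\frac{c_i}{c_i+\sum_{k\ne i}\eta_kc_k}
 =\frac{\Pr(X_1>0)}{K}.
\]
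By Markov's inequality, $\Pr(C_1X_2>X_1)\le C_1/K=1/4$.

\emph{Step 5: light samples.} Lemma~\ref{lem:budget} with $\psi(w)=\ind\{w\le K\nu\}$ yields
\[
 \E X_3\le g\,\frac{\rho N}{L}\,K\nu\le\frac{2K\Gamma^2\rho Ng^3}{L\sigma^2}\le2cK\Gamma^2D ,
\]
where the last step uses \eqref{eq:Nsmall}. For small $c$, it follows that $\Pr(C_1X_3>D/2)\le1/4$.

\emph{Step 6: fluctuations.} Condition also on $(\eta_i)$. By \eqref{eq:reversal}, $X_0$ is then a weighted sum of independent, identically distributed, centered variables with finite range. Expanding the fourth power gives $\E X_0^4\le\kappa(\E X_0^2)^2$, with $\kappa\ge3$ depending only on $(\phi_j)$. If $X_0$ is not identically zero, the H\"older and Cauchy--Schwarz inequalities give
\[
 \sqrt{\E X_0^2/\kappa}\le\E|X_0|=2\,\E\max\{-X_0,0\}\le2\sqrt{\E X_0^2\;\Pr(X_0<0)} .
\]
In either case, the conditional probability of $X_0\le0$ is at least $1/(4\kappa)$.

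By Steps 4--6, the right side of \eqref{eq:total} is at most $D/2$ with probability at least $1/(8\kappa)$. This proves the first assertion. For the second, take $g=8\eps/(cD)$, which gives $\E\,u(\hat x)\ge2\eps$.
\end{proof}

\begin{corollary}[Dichotomy]\label{cor:dichotomy}
Fix $L,\sigma,D,\rho>0$ and a continuous aggregator $\cA\ne0$. Let $N_\cA(\eps)\in\mathbb N\cup\{\infty\}$ be the least number of samples with which a $\rho$-admissible run guarantees $\E\,u(\hat x)\le\eps$ on all problems. If $\cA(Q)=Q\bar\lambda$ for a fixed vector $\bar\lambda\ge0$, then $N_\cA(\eps)=O(\eps^{-2})$. Otherwise $N_\cA(\eps)=\Omega(\eps^{-3})$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:universal} covers nonlinear $\cA$. A linear $\cA$ has the form $\sum_mA_mq_m$ with matrices $A_m$. Definition~\ref{def:agg}(a), applied to matrices with one nonzero column, shows that $A_mq$ is a nonnegative multiple of $q$ for every $q$. Hence $A_m=\bar\lambda_mI$ with $\bar\lambda_m\ge0$.

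Let $f:=\bar\lambda^\top F/\|\bar\lambda\|_1$. It has a minimizer within distance $D$ of $x_0$, and $u\le f-\min f$. With $B_t=\beta_t=1$ and constant $\alpha$, Algorithm~\ref{alg} is SGD on $f$ with stepsize $s=\alpha\|\bar\lambda\|_1$. For $s\le1/(2L)$, its averaged iterate has expected error $O(D^2/(sT)+s\sigma^2)$ \citep{lan2012}. Take $s=D/(\sigma\sqrt T)$, which is admissible for large $T$.
\end{proof}

\subsection{The exact complexity of SMG}

We next show that SMG attains the exponent three. The upper bound rests on an inequality that holds for arbitrary gradient errors.

\begin{lemma}[Pathwise last-iterate bound]\label{lem:path}
Let $0<\alpha\le1/(2L)$ and $x_{t+1}=x_t+\alpha d_t$, where $d_t=d_{Y_t}$ and the matrices $Y_t$ are arbitrary. Put
\[
 e_t:=\mx{Y_t-\nabla F(x_t)},\qquad U:=\alpha\sum_{t<T}e_t,\qquad W:=\alpha^2\sum_{t<T}t\,e_t^2 .
\]
Then
\begin{equation}\label{eq:path}
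 2\alpha T\,u(x_T)+\frac{\alpha^2}{2}\sum_{t<T}(t+1)\|d_t\|^2\le2D^2+2W+4U^2 .
\end{equation}
\end{lemma}

\begin{proof}
Choose $y$ attaining $u(x_T)$ with $\|y-x_0\|\le D$, and put $\delta_t:=\|x_t-y\|$. Summing Lemma~\ref{lem:descent} from $t$ to $T-1$ gives, for every $m$,
\[
 f_m(x_t)-f_m(y)\ge u_t:=u(x_T)+\sum_{s=t}^{T-1}\Big(\frac\alpha4\|d_s\|^2-\frac\alpha2e_s^2\Big).
\]
Write $d_t=-Y_t\lambda_t$ with $\lambda_t\in\Delta^M$. Convexity and smoothness of $\lambda_t^\top F$ imply
\[
 u_{t+1}\le\ip{\nabla F(x_t)\lambda_t}{x_{t+1}-y}+\frac{L\alpha^2}{2}\|d_t\|^2
 \le-\ip{d_t}{x_{t+1}-y}+e_t\delta_{t+1}+\frac\alpha4\|d_t\|^2 .
\]
Since $\delta_{t+1}^2=\delta_t^2+2\alpha\ip{d_t}{x_{t+1}-y}-\alpha^2\|d_t\|^2$, we obtain
\begin{equation}\label{eq:fejer}
 \delta_{t+1}^2+2\alpha u_{t+1}+\frac{\alpha^2}{2}\|d_t\|^2\le\delta_t^2+2\alpha e_t\delta_{t+1}.
\end{equation}
Let $\delta:=\max_{t\le T}\delta_t$ and $G:=D^2+W+2U\delta$. Every partial sum of the terms $-2\alpha u_{t+1}$ is at most $W$. So the partial sums of \eqref{eq:fejer} give $\delta^2\le G$. Then $G\le D^2+W+2U^2+G/2$, that is, $G\le2D^2+2W+4U^2$. Finally,
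\[
 2\alpha\sum_{t<T}u_{t+1}=2\alpha Tu(x_T)+\frac{\alpha^2}{2}\sum_{t<T}t\|d_t\|^2-W .
\]
Hence the full sum of \eqref{eq:fejer} bounds the left side of \eqref{eq:path} by $G$.
\end{proof}

\begin{theorem}[Convergence of SMG on convex objectives]\label{thm:upper}
Run SMG with constant stepsize $0<\alpha\le1/(2L)$ and constant batch size $B$. Let $\tau\in\{0,\dots,T-1\}$ be independent of the batches, with $\Pr(\tau=t)$ proportional to $t+1$. Then
\[
 \E\,u(x_T)\le\frac{D^2}{\alpha T}+\frac{3\alpha TM\sigma^2}{B},
 \qquad
 \E\,R(x_\tau)\le\frac{16D^2}{\alpha^2T^2}+\frac{50M\sigma^2}{B}.
\]
\end{theorem}

\begin{proof}
Assumption~\ref{as:var} gives $\E e_t^2\le M\sigma^2/B$. Both $W$ and $U^2$ are at most $\alpha^2T\sum_te_t^2$. So the right side of \eqref{eq:path} has expectation at most $2D^2+6\alpha^2T^2M\sigma^2/B$, which gives the first bound. For the second, combine \eqref{eq:path} with the following consequence of Lemma~\ref{lem:descent}:
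\begin{equation}\label{eq:ps}
 \E R(x_\tau)\le\frac{4}{T(T+1)}\sum_{t<T}(t+1)\,\E\big[\|d_t\|^2+e_t^2\big].\qedhere
\end{equation}
\end{proof}

The matching lower bound applies well beyond MGDA. A \emph{conflict-avoidant method} forms $Y_t$ as in Algorithm~\ref{alg} and sets $x_{t+1}=x_t+\alpha_td_t$, where $d_t$ is any vector satisfying
\begin{equation}\label{eq:ca}
 Y_t^\top d_t\le0,\qquad\|d_t\|\le\mx{Y_t}.
\end{equation}
The choice of $d_t$ may use the whole history, additional randomness, and even complete knowledge of the problem. To obtain the factor $M$, we need noise whose weighted averages are rarely small in all objectives at once. The next lemma is proved in Appendix~\ref{app:noise}.

\begin{lemma}[Small weighted averages are rare]\label{lem:noise}
There is an absolute constant $C$ with the following property. Let $k\ge1$ be an integer, $g>0$, and $\nu\in(0,1/2]$ rational. There is a centered random vector $\zeta\in\R^k$, with finitely many values, rational probabilities and coordinate variances at most $4g^2/\nu$, such that
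\[
 \Pr\Big(\Big\|\sum_iw_i\zeta_i\Big\|_\infty\le g\Big)\le C\sum_i\frac{w_i}{(1+kw_i/\nu)^2}
\]
for every finite probability vector $w$ and independent copies $\zeta_i$ of $\zeta$.
\end{lemma}

\begin{theorem}[Cost of conflict avoidance]\label{thm:sharp}
There is an absolute constant $c>0$ with the following property. Let $M\ge2$ and $0<g\le\min\{\sigma/4,LD\}$. There is a one-dimensional problem with convex quadratic sample losses on which every $\rho$-admissible conflict-avoidant method with
\[
 N\le\frac{c\,MLD\sigma^2}{\rho\,g^3}
\]
satisfies the following with probability at least $1/2$: every point $x$ in the convex hull of the iterates has $u(x)\ge gD/8$ and $R(x)\ge g^2/4$.

For $M\ge3$, the same holds with Gaussian gradient noise in place of the finite dataset, if the factor $M$ is removed from the bound on $N$.
\end{theorem}

\begin{proof}
Let $\mu:=g/D$, $x_0:=D$ and $f_{z,m}(x):=\mu x^2/2+\xi_{z,m}x$, where $\xi_z\in\R^M$ is centered. We use two choices of $\xi_z$.

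In the finite case, let $k:=\lfloor M/2\rfloor$ and fix a rational $\nu\in[4g^2/\sigma^2,8g^2/\sigma^2]$. Set $\xi_z:=(\zeta,-\zeta)$ with $\zeta$ from Lemma~\ref{lem:noise}. In the Gaussian case, set $\xi_{z,m}:=\sigma\ip{v_m}{z}$ for $m\le3$. Here $z\sim\mathcal N(0,I_2)$, and $v_1,v_2,v_3$ are planar unit vectors with sum zero. In both cases any remaining coordinates are zero. Assumptions~\ref{as:smooth}--\ref{as:radius} hold, and $\sum_m\xi_{z,m}=0$.

Let $\cP_t$ be the event that $\sum_iw_{t,i}\xi_{z_i,m}\ge-g$ for all $m$. Put
\[
 X:=3g\sum_{t<T}\alpha_t\,\ind\{\cP_t\}.
\]
Suppose that $x_0,\dots,x_t\in[D/2,D]$. The entries of $Y_t$ are then $\bar g_t+\sum_iw_{t,i}\xi_{z_i,m}$ for some $\bar g_t\in(0,g]$. At least one entry is positive, so $d_t\le0$ by \eqref{eq:ca}. If $d_t<0$, all entries are nonnegative, and hence $\cP_t$ occurs. In that case each entry is at most $3g$, because the noise cancels within each pair or triple. Thus $-3g\,\ind\{\cP_t\}\le d_t\le0$.

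By induction, all iterates lie in $[D/2,D]$ on the event $X\le D/2$. On this interval $u\ge gD/8$ and $R\ge g^2/4$. By Markov's inequality, it suffices to prove $\E X\le D/4$.

\emph{Finite case.} Apply Lemma~\ref{lem:noise}, and then Lemma~\ref{lem:budget} with $\psi(w)=(1+kw/\nu)^{-2}$. Since $k\ge M/3$,
\[
 \E X\le3gC\,\frac{\rho N}{L}\,\frac\nu k\le\frac{72C\rho Ng^3}{ML\sigma^2}\le72\,Cc\,D .
\]

\emph{Gaussian case.} Let $n_t:=1/\sum_iw_{t,i}^2$. The event $\cP_t$ says that an $\mathcal N(0,\sigma^2I_2/n_t)$ vector lies in a triangle of area $3\sqrt3g^2$. Bounding the density gives $\Pr(\cP_t)\le g^2n_t/\sigma^2$.

For $t\le T-2$, abbreviate $\beta=\beta_{t+1}$ and $B=B_{t+1}$, so that $1/n_{t+1}=(1-\beta)^2/n_t+\beta^2/B$. If $\beta n_t\ge4B$, then $n_{t+1}\le n_t/(1+\beta)^2\le(1-2\beta/3)n_t$. Otherwise the Cauchy--Schwarz inequality gives $n_{t+1}\le n_t+B\le(1-\beta)n_t+5B$. In both cases
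\[
 \tfrac23\beta_{t+1}n_t\le n_t-n_{t+1}+5B_{t+1}.
\]
Summing, with $n_0=B_0$ and $\beta_T=1$, gives $\sum_{t<T}\beta_{t+1}n_t\le8N$. Therefore $\E X\le24\rho Ng^3/(L\sigma^2)\le24cD$.

A sufficiently small $c$ completes both cases.
\end{proof}

\begin{corollary}[Tight sample complexity]\label{cor:tight}
There is an absolute constant $c>0$ such that, for $\eps\le c\min\{\sigma D,LD^2\}$, the least number of samples with which SMG guarantees $\E\,u(\hat x)\le\eps$, over all $2$-admissible schedules, is
\[
 \Theta\big(ML\sigma^2D^4/\eps^3\big).
\]
For the target $\E R(\hat x)\le\eps^2$ with $\eps\le c\min\{\sigma,LD\}$, it is $\Theta(ML\sigma^2D/\eps^3)$. The implied constants are absolute. Both orders are unchanged if the minimum is taken over all $2$-admissible conflict-avoidant methods, including MoCo with exact MGDA updates.
\end{corollary}

\begin{proof}
For the upper bounds, use Theorem~\ref{thm:upper} with $\alpha=1/(2L)$. For the gap, take $T=\lceil4LD^2/\eps\rceil$ and $B=\lceil3TM\sigma^2/(L\eps)\rceil$. For the PS measure, take $T=\lceil12LD/\eps\rceil$ and $B=\lceil100M\sigma^2/\eps^2\rceil$. For the lower bounds, use Theorem~\ref{thm:sharp} with $g=32\eps/D$ and $g=4\eps$, respectively.
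\end{proof}

\begin{remark}[Strongly convex objectives]
Suppose that every $f_m$ is $\mu$-strongly convex, so that $R\ge2\mu u$. Lemma~\ref{lem:descent} then gives $u(x_{t+1})\le(1-\alpha\mu/4)u(x_t)+3\alpha e_t^2/4$ for SMG. Hence
\[
 \E\,u(x_T)\le e^{-\alpha\mu T/4}u(x_0)+\frac{3M\sigma^2}{\mu B}.
\]
For small $\eps$, it follows that order $(L/\mu)\,M\sigma^2/(\mu\eps)$ samples suffice, up to a logarithmic factor. The problem in Theorem~\ref{thm:sharp}, with $D=\sqrt{32\eps/\mu}$ and $g=\mu D$, shows that this order is necessary. The statistical term $\sigma^2/(\mu\eps)$ of SGD is thus multiplied by $M$ times the condition number.
\end{remark}

\begin{remark}[Scope of the lower bounds]\label{rem:scope}
The exponent three is proved for bounded $\rho$. For larger $\rho$ the bounds exclude the order $\eps^{-2}$ unless $\rho=\Omega(1/\eps)$, but we do not claim that they are tight there. Theorem~\ref{thm:universal} uses rare large gradients, as Assumption~\ref{as:var} permits. Our Gaussian bound covers conflict-avoidant methods only.

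The theorems do not cover scale-dependent rules that violate \eqref{eq:ca}, such as regularized MGDA. Nor do they cover methods whose weights have their own slowly updated state \citep{zhou2022,xiao2023,chen2024}, including the original inexact form of MoCo.
\end{remark}

\section{Related work}
\label{sec:related}

\paragraph{Stochastic MGDA.}
\citet{liu2024} prove convex rates for SMG under a Lipschitz condition on the MGDA weights. \citet{zhou2022} show that this condition fails in general. For nonconvex objectives, \citet{chen2024} replace it by H\"older continuity of the direction. \citet{chen2026} improves their rate through Lipschitz continuity of the norm of the direction, a property that goes back to \citet{svaiter2018}. Other recent upper bounds include those of \citet{huang2026}, \citet{chayti2026} and \citet{zhuo2026}. Theorem~\ref{thm:upper} needs neither regularity of the weights nor bounded gradients.

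\paragraph{Failure of nonlinear rules.}
The closest negative result that we know is due to \citet{zhou2022}. They show by example that stochastic MGDA, PCGrad and CAGrad can fail to converge. Such an example does not determine the cost of restoring convergence through batching or momentum. Theorem~\ref{thm:universal} bounds that cost for all aggregators and all admissible schedules. \citet{hu2026} give a general convergence framework for gradient aggregation, and \citet{tran2026} obtain the single-objective convex rate for an alternating scheme that optimizes a fixed weighted sum.

\paragraph{Origins of the techniques.}
Rare large gradients are a known way to expose bias in sign-based and clipped SGD \citep{karimireddy2019,koloskova2023}. Lemma~\ref{lem:reversal} is close in spirit to the aggregation theorem of \citet{harsanyi1955}, in which a Pareto condition on lotteries forces linear aggregation. Lemma~\ref{lem:path} combines the deterministic convex analysis of multi-objective descent \citep{fliege2019,tanabe2023} with the error-accumulation argument of \citet{schmidt2011}. The estimator in Appendix~\ref{app:mocop} is STORM \citep{cutkosky2019}, with the $1/t$ coefficient of ROOT-SGD \citep{li2022}.

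\section{Conclusion}
\label{sec:conclusion}

Among continuous aggregators applied to averaged gradients with standard stepsizes, only linear scalarization attains the convex rate of SGD. Every other one loses at least a factor of order $1/\eps$. SMG loses exactly this factor, and it is optimal among conflict-avoidant methods in all parameters, including the number of objectives. Evaluating each sample at two points, as MoCo+ does, restores the exponent two. The complexity under long-step schedules remains open, as does a classification of aggregators under Gaussian noise.

\appendix

\section{Comparison of sample complexities}

\begin{table}[h]
\centering\small
\caption{Samples needed for $\E R\le\eps^2$ on nonconvex problems and for $\E u\le\eps$ on convex problems. All parameters other than $\eps$ are fixed. Lower bounds refer to admissible schedules. The nonconvex entries for SMG, MoCo and MoCo+ follow from \citet{chen2026}. A dash means that no claim is made.}
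\medskip
\begin{tabular}{llll}
\toprule
Method & Nonconvex & Convex & Source of the convex bound\\
\midrule
Linear scalarization & $O(\eps^{-4})$ & $O(\eps^{-2})$ & classical\\
SMG & $O(\eps^{-4})$ & $\Theta(\eps^{-3})$ & Corollary~\ref{cor:tight}\\
MoCo, exact MGDA, best schedule & $O(\eps^{-4})$ & $\Theta(\eps^{-3})$ & Corollary~\ref{cor:tight}\\
Any nonlinear aggregator & --- & $\Omega(\eps^{-3})$ & Theorem~\ref{thm:universal}\\
MoCo+, exact MGDA & $\widetilde O(\eps^{-3})$ & $O(\eps^{-2})$ & Theorem~\ref{thm:mocop}\\
\bottomrule
\end{tabular}
\end{table}

\section{MoCo+ with exact MGDA updates}
\label{app:mocop}

We consider the exact-MGDA form \citep{chen2026} of MoCo+ \citep{fernando2024}, with one fresh sample $z_t$ per iteration:
\[
 Y_0=\nabla F_{z_0}(x_0),\qquad x_{t+1}=x_t+\alpha d_{Y_t},\qquad
 Y_{t+1}=\nabla F_{z_{t+1}}(x_{t+1})+(1-\gamma_{t+1})\big(Y_t-\nabla F_{z_{t+1}}(x_t)\big).
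\]

\begin{theorem}[Convergence of MoCo+ on convex objectives]\label{thm:mocop}
Let $\gamma_t=1/(t+1)$ and $\alpha=D/\big(17(\sigma+LD)\sqrt{MT}\big)$. With $\tau$ as in Theorem~\ref{thm:upper},
\[
 \E\,u(x_T)\le19\,(\sigma D+LD^2)\sqrt{M/T},
 \qquad
 \E R(x_\tau)=O\big(M(\sigma+LD)^2/T\big).
\]
\end{theorem}

The order $T^{-1/2}$ for the gap cannot be improved, even when all objectives coincide \citep{nemirovski1983}.

\begin{proof}
Let $d_t:=d_{Y_t}$, $E_t:=Y_t-\nabla F(x_t)$, $V_t:=\E\|E_t\|_F^2$ and $\Xi_t:=\nabla F_{z_t}-\nabla F$. All expectations are finite because $S$ is finite. We have
\[
 E_{t+1}=(1-\gamma_{t+1})E_t+\gamma_{t+1}\Xi_{t+1}(x_t)+\big(\Xi_{t+1}(x_{t+1})-\Xi_{t+1}(x_t)\big).
\]
The last two terms are conditionally centered. Assumptions~\ref{as:smooth} and~\ref{as:var} therefore give the recursion used by \citet{chen2026}:
\[
 V_{t+1}\le(1-\gamma_{t+1})^2V_t+2\gamma_{t+1}^2M\sigma^2+2ML^2\alpha^2\,\E\|d_t\|^2,
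 \qquad V_0\le M\sigma^2 .
\]
Put $P:=\alpha^2\sum_{t<T}(t+1)\E\|d_t\|^2$ and $H:=2M\sigma^2+4ML^2P$. Multiply the recursion by $(t+2)^2$ and telescope. Since $(s+2)^2\le2(s+1)(t+1)$ for $s<t$,
\[
 (t+1)^2V_t\le2M\sigma^2(t+1)+2ML^2\alpha^2\sum_{s<t}(s+2)^2\,\E\|d_s\|^2\le(t+1)H .
\]
Thus $\E e_t^2\le H/(t+1)$ in Lemma~\ref{lem:path}. It follows that $\E W\le\alpha^2TH$, and Minkowski's inequality gives $\E U^2\le4\alpha^2TH$. By \eqref{eq:path} and the choice of $\alpha$,
\[
 2\alpha T\,\E u(x_T)+\frac P2\le2D^2+18\alpha^2TH\le2D^2+\frac{D^2}{8}+\frac P4 .
\]
Hence $\E u(x_T)\le17D^2/(16\alpha T)$, which is the first claim, and $P\le9D^2$. Finally, \eqref{eq:ps} gives $\E R(x_\tau)\le4(P/\alpha^2+TH)/T^2$, which is the second.
\end{proof}

\section{Proof of Lemma~\ref{lem:noise}}
\label{app:noise}

The coordinates of $\zeta$ are independent and of two types. Write $s_i:=kw_i/\nu$ and
\[
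 a:=\sum_{i:\,s_i\le2k}w_i,\qquad
 \Lambda:=\sum_{i:\,1\le s_i\le2k}w_i\sqrt{s_i}\le\sqrt{2k},\qquad
 \Psi:=\sum_i\frac{w_i}{(1+s_i)^2}.
\]
Say that a coordinate \emph{passes} if its weighted average has absolute value at most $g$. Let $\Pi$ be the probability that all coordinates pass. We must show $\Pi\le C\Psi$.

\paragraph{First type.}
Take $\lceil k/2\rceil$ coordinates distributed as $2g(\eta/\nu-1)$, with $\eta$ Bernoulli$(\nu)$. Each is centered and has variance at most $4g^2/\nu$. It passes exactly when $\nu/2\le\sum_iw_i\eta_i\le3\nu/2$. This forces $\eta_i=0$ whenever $w_i>2\nu$, and hence $\sum_{i:\,s_i\le2k}w_i\eta_i\ge\nu/2$. By Markov's inequality, that event has probability at most $2a$. Therefore
\begin{equation}\label{eq:typeone}
 \Pi\le(2a)^{\lceil k/2\rceil}.
\end{equation}

\paragraph{Second type.}
The remaining $\lfloor k/2\rfloor$ coordinates are symmetric. For each integer $j\ge0$ with $4^j\le2k$, such a coordinate has absolute value $2gk/(\nu4^j)$ with probability $\nu8^j/(2k^2)$. Otherwise it is zero. The listed probabilities sum to at most $\frac87(2k)^{3/2}\nu/(2k^2)<1$. The variance is at most $(2g^2/\nu)\sum_j2^{-j}\le4g^2/\nu$.

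Suppose that $1\le s_i\le2k$, and choose $j$ with $4^j\le s_i<4^{j+1}$. The $i$-th term of the weighted average then has absolute value at least $2g$ with probability at least
\[
 \frac{\nu8^j}{2k^2}\ge\frac{w_i\sqrt{s_i}}{16k}.
\]
So some term has absolute value at least $2g$ with probability at least $1-e^{-\Lambda/(16k)}\ge\Lambda/(32k)$. Condition on all absolute values and on the signs of the other terms. At most one of the two signs of this large term lets the coordinate pass. Each coordinate of this type thus passes with probability at most $1-\Lambda/(64k)$. Since $\lfloor k/2\rfloor\ge(k-1)/2$ and $\Lambda\le\sqrt{2k}$,
\begin{equation}\label{eq:typetwo}
 \Pi\le\exp\Big(-\frac{(k-1)\Lambda}{128k}\Big)\le2e^{-\Lambda/128}.
\end{equation}

\paragraph{Combining the bounds.}
If $a\le1/4$, then \eqref{eq:typeone} gives $\Pi\le4a\,2^{-k/2}$, while $\Psi\ge a(1+2k)^{-2}$. So $\Pi\le C\Psi$ with an absolute constant.

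If $a>1/4$, consider the indices with $s_i\le2k$ and $\sqrt{s_i}>1+8\Lambda$. Their total weight is at most $\Lambda/(1+8\Lambda)\le1/8$. Hence the indices with $\sqrt{s_i}\le1+8\Lambda$ have total weight at least $1/8$, and
\[
 \Psi\ge\tfrac18\big(1+(1+8\Lambda)^2\big)^{-2}.
\]
Together with \eqref{eq:typetwo}, this again gives $\Pi\le C\Psi$. \qed

\end{document}
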